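# From regression rank scores to the censoring distribution: a model-based bootstrap without smoothing

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bootstrap; censored data; duality; quantile regression; rank score.

*MSC 2020:* Primary 62N03; secondary 62G09.

*Abstract:* The primal solution of censored quantile regression estimates the distribution of the survival time. We ask whether the dual solution, the vector of censored regression rank scores, also estimates a distribution. After rescaling, it estimates the joint distribution of the covariates and the censoring times at the root-$n$ rate, with no model or smoothness assumption for censoring. Sampling from the two solutions together gives a model-based bootstrap that needs no bandwidth. This bootstrap reproduces the null law of the rank score and coefficient processes conditionally on all censoring times, including the unobserved ones. Its error over rectangles is $O\{n^{-1/4}\log^{3/2}(nq)\}$, where $q$ is the number of tested covariates. In contrast, for every kernel and bandwidth, the local Kaplan–Meier bootstrap has worst-case error at least of order $n^{-2/(q-2)}$ for fixed $q\ge 11$, and it can be inconsistent once $q\ge\log n$.

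## 1. INTRODUCTION

The regression quantiles of Koenker & Bassett (1978) solve a linear program. Its dual yields the regression rank scores of Gutenbrunner & Jurečková (1992). For right-censored outcomes, Portnoy (2003), Peng & Huang (2008), and Huang (2010) estimated the coefficient process sequentially under a global linear quantile model. An attraction of these methods is that censoring may depend on the covariates and yet never has to be modelled.

Sun & He (2022) extended the rank scores to this setting and used them to test covariate effects over a quantile region. They calibrated the tests by simulating data under the null hypothesis, and at that step the censoring distribution returns. Their censoring times are drawn either from a local Kaplan–Meier (KM) estimator (Beran, 1981) or from a second quantile regression. As they point out, the first option is practical only with few covariates, and the second requires an extra model.

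Existing resampling methods treat censoring in three ways. Some estimate its distribution separately (Efron, 1981; Davison & Hinkley, 1997). For Cox regression, Pierce & Bellio (2015) substitute a reference mechanism that censors uniformly within risk sets, and so does not reproduce dependence on the covariates. Multiplier methods (Peng & Huang, 2008; Huang, 2010; He et al., 2022) avoid the issue by perturbing the estimating equations. They do not generate samples from a null model, and their theory assumes independent censoring times and regular densities.

In this article, we show that the rank scores already contain the required estimate. The scores at the highest fitted quantile level, divided by their sum, estimate the joint distribution of the covariates and the censoring time up to that level. The estimation error is itself a rank score statistic, in which a function of the latent censoring time plays the part of the tested covariate.

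The underlying principle is inverse probability weighting (Robins & Rotnitzky, 1992; Stute, 1993; Satten & Datta, 2001), with the roles of death and censoring exchanged. The dual constraint makes the weights balance the covariates exactly, a property that Imai & Ratkovic (2014) impose on propensity scores. To our knowledge, neither this reading of the rank scores nor the resulting bootstrap has been studied.

Our main result is a finite-sample error bound for that bootstrap. Apart from two conditions at the ends of the quantile range, the censoring times may be any fixed numbers. They may therefore be tied, dependent across subjects, or arbitrary functions of far more than $n$ tested covariates. We also prove that no choice of smoothing weights gives the local KM bootstrap the same guarantee.

Section 2 gives the construction and the main results. Section 3 compares the method with local smoothing in two examples, and Section 4 concludes. All proofs are in the Appendix.

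## 2. METHODOLOGY AND MAIN RESULTS

### 2.1. Problem Setting

Subject $i$ has covariates $w_i=(x_i,z_i)\in\mathbb R^p\times\mathbb R^q$, where the first component of $x_i$ is 1, and a censoring time $C_i\in(-\infty,\infty]$. The survival times $T_i$ are independent, with continuous distribution functions $F_i$. We observe $w_i$, $Y_i=T_i\wedge C_i$, and $\Delta_i=\mathbb I(T_i\le C_i)$. The null hypothesis is that $z_i$ has no effect:

$$H_0:\quad F_i^{-1}(\tau)=x_i^T\beta(\tau)\quad\text{over the modelled range of }\tau. \tag{1}$$

We treat all the $(w_i,C_i)$ as fixed. The usual model, in which survival and censoring are independent given the covariates, is covered by conditioning. The distribution to be estimated is

$$\Pi_n=n^{-1}\sum_i\delta_{(w_i,C_i)},$$

which is unknown because $C_i$ is hidden whenever $\Delta_i=1$. We write $U_i=F_i(T_i)$ and $V_i=F_i(C_i)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the largest absolute entry.

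### 2.2. Rank Scores as a Distribution

Fix a grid $t_k=t_0+k\delta$, $k=0,\dots,M$. Let $\tilde\beta$ be the linear interpolant of the estimates $\hat\beta(t_k)$. Let $\hat\tau_i$ be the first level at which $x_i^T\tilde\beta(\tau)\ge Y_i$, with $\hat\tau_i=t_M$ if there is none. The redistribution weight is $\hat\omega_{ik}=(t_k-\hat\tau_i)_+/(1-\hat\tau_i)$ if $\Delta_i=0$ and $k\ge1$, and $\hat\omega_{ik}=1$ otherwise. Portnoy's estimator under $H_0$ and its rank scores solve

$$\hat a_i(t_k)=1-\hat\omega_{ik}s_{ik},\qquad \sum_ix_i\hat a_i(t_k)=(1-t_k)\sum_ix_i. \tag{2}$$

Here $s_{ik}=1$ if $Y_i<x_i^T\hat\beta(t_k)$, $s_{ik}=0$ if $Y_i>x_i^T\hat\beta(t_k)$, and $s_{ik}\in[0,1]$ in case of equality. These are the exact dual scores in Remark 1 of Sun & He (2022). The system is solved for $k=0,1,\dots$ in turn, and each step is a convex minimization. Our results hold for any choice of solution. When none exists, all quantities may be defined arbitrarily.

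Put $\hat C_i=Y_i$ if $\Delta_i=0$, and $\hat C_i=\infty$ otherwise. We define the *dual distribution* by

$$\hat\Pi=\sum_i\hat\pi_i\,\delta_{(w_i,\hat C_i)},\qquad \hat\pi_i=\frac{\hat a_i(t_M)}{n(1-t_M)}. \tag{3}$$

To see why it should estimate $\Pi_n$, replace $\tilde\beta$ by $\beta$. Then $\hat a_i(\tau)/(1-\tau)$ becomes

$$m_i(\tau)=\frac{\mathbb I(U_i>\tau\wedge V_i)}{1-\tau\wedge V_i}. \tag{4}$$

The numerator indicates that the subject lived long enough to reveal $C_i\wedge x_i^T\beta(\tau)$. The denominator is the probability of that event. The dual constraint adds two exact identities.

**Proposition 1.** *The measure $\hat\Pi$ is a probability measure, and $\sum_i\hat\pi_ix_i=n^{-1}\sum_ix_i$. Suppose further that every $x_i^T\tilde\beta(\cdot)$ is strictly increasing and that every censored point lies above the first fitted hyperplane. Then, for every $k$,*

$$n(1-t_k)\sum_i\hat\pi_ix_i\,\mathbb I\{\hat C_i>x_i^T\hat\beta(t_k)\}=\sum_ix_i\,\mathbb I\{Y_i>x_i^T\hat\beta(t_k)\},$$

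*where an uncensored point on the hyperplane is counted on the right with weight $\hat a_i(t_k)$.*

Thus the primal and dual solutions together reproduce the size and the $x$-total of every observed risk set. This is a regression analogue of the fact that the KM curves for death and for censoring multiply to the empirical survival curve.

### 2.3. Test Statistics

Let $\hat z_i$ be the least squares fit of $z_i$ on $x_i$, and let $Q_n=n^{-1}\sum_i(z_i-\hat z_i)(z_i-\hat z_i)^T$. By Equation (2), the rank score process at a grid point is

$$S(\tau)=n^{-1/2}\sum_i(z_i-\hat z_i)\hat a_i(\tau)=n^{-1/2}\sum_iz_i\{\hat a_i(\tau)-1+\tau\}. \tag{5}$$

With averages and maxima taken over the grid points in a region $[\tau_a,\tau_b]$, consider

$$\mathcal T_1=(\operatorname{ave}S)^TQ_n^{-1}(\operatorname{ave}S),\qquad \mathcal T_2=\operatorname{ave}(S^TQ_n^{-1}S),\qquad \mathcal T_\infty=\max\|S\|.$$

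The first two are the statistics of Sun & He (2022), up to constant factors. The third remains available when $q>n$.

### 2.4. Model-Based Bootstrap

The *dual bootstrap* proceeds as follows.

**Step 1:** Solve Equation (2) and compute the chosen statistic $\mathcal T$. Extend $\tilde\beta$ to $(0,1)$ by continuing its first and last segments linearly.

**Step 2:** Draw $(x_i^*,z_i^*,C_i^*)$, $i=1,\dots,n$, independently from $\hat\Pi$.

**Step 3:** Draw independent $U_i^*\sim U(0,1)$ and put $T_i^*=x_i^{*T}\tilde\beta(U_i^*)$.

**Step 4:** Censor $T_i^*$ at $C_i^*$, refit, and compute $\mathcal T^*$.

**Step 5:** Repeat Steps 2–4 to evaluate the $P$-value $\mathbb P^*(\mathcal T^*\ge\mathcal T)$.

Everything used to generate the samples comes from the single fit in Step 1.

### 2.5. Asymptotic Properties

We assume the following conditions for some constant $c_0>0$.

**(C1)** Equation (1) holds on $J=[t_0-c_0,t_M+c_0]\subset(0,1)$, where $t_M-t_0\ge c_0$. On $J$, the function $\beta$ is twice continuously differentiable, $|\beta'|+|\beta''|\le1/c_0$, and $x_i^T\beta'\ge c_0$ for all $i$.

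**(C2)** $\|w_i\|\le1/c_0$ for all $i$.

**(C3)** $C_i\ge x_i^T\beta(t_0+c_0)$ for all $i$, and $n^{-1}\sum_ix_ix_i^T\mathbb I\{C_i\ge x_i^T\beta(t_M+c_0)\}\succeq c_0I$.

**(C4)** With $L=\log(nq)$,

$$\gamma_n:=L^{3/2}\{\delta^{1/2}+(n\delta)^{-1/2}+n^{1/2}\delta^2\}\to0.$$

Only (C3) concerns censoring. Its first part is the customary starting condition for Portnoy's method, and its second part ensures that $\beta(t_M)$ is identified. Taking $\delta\asymp n^{-1/2}$ gives $\gamma_n\asymp n^{-1/4}\log^{3/2}(nq)$, so that (C4) allows $\log q=o(n^{1/6})$.

Below, $K$ denotes constants that depend only on $p$ and $c_0$. The bounds hold as soon as $\gamma_n$ is below a threshold that also depends only on $p$ and $c_0$.

**Theorem 1.** *Let $\phi_1,\dots,\phi_N$ be functions of $(w,c)$, bounded by 1 and constant in $c$ for $x^T\beta(t_M-c_0)\le c\le\infty$. Assume (C1)–(C4) with $L=\log(nN)$. With probability at least $1-K/n$,*

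$$\max_j|\hat\Pi\phi_j-\Pi_n\phi_j|\le K(L/n)^{1/2}.$$

*On the same event, each $n^{1/2}(\hat\Pi\phi_j-\Pi_n\phi_j)$ is within $K\gamma_n$ of a normalized sum of bounded, independent, centred variables. This sum has variance*

$$\int_0^{t_M}\frac1n\sum_i\{\phi_j(w_i,C_i)-h_j(u)^Tx_i\}^2\,\mathbb I(V_i\ge u)\,\frac{du}{(1-u)^2} \tag{6}$$

*for a nonrandom function $h_j$. If only the intercept of $\beta$ varies with $\tau$, then $h_j(u)$ minimizes the integrand.*

No smoothness is required of the $\phi_j$. The infeasible estimator that uses the true weights $m_i(t_M)/n$ has variance (6) with $h_j=0$. In a location-shift model, the rank scores therefore do asymptotically at least as well as the true weights.

We now turn to the bootstrap. Let $Z$ stack $n^{1/2}\{\hat\beta(t_k)-\beta(t_k)\}$ and $S(t_k)$ for $k=0,\dots,M$. Let $Z^*$ stack $n^{1/2}\{\hat\beta^*(t_k)-\hat\beta(t_k)\}$ and $S^*(t_k)$ in the same way. Define

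$$d_n=\sup_E|\mathbb P^*(Z^*\in E)-\mathbb P(Z\in E)|,$$

where $E$ ranges over all products of intervals.

**Theorem 2.** *Assume (C1)–(C4). The following hold for the dual bootstrap with probability at least $1-K/n$.*

*(a) If the diagonal entries of $Q_n$ are at least $c_0$, then $d_n\le K\gamma_n$.*

*(b) If $Q_n\succeq c_0I$, then, with $K$ depending also on $q$,*

$$\sup_y|\mathbb P^*(\mathcal T_j^*\le y)-\mathbb P(\mathcal T_j\le y)|\le K\gamma_n^{1/4},\qquad j=1,2.$$

In each case, the proof places both laws near one nonrandom continuous law. Hence the test of nominal level $\alpha$ has size $\alpha+O(\gamma_n)$ for $\mathcal T_\infty$, and $\alpha+O(\gamma_n^{1/4})$ for $\mathcal T_1$ and $\mathcal T_2$. This holds uniformly over censoring times satisfying (C3). Each test also agrees, with probability tending to one, with the test that uses the exact null quantile. The two therefore have the same limiting power against contiguous alternatives.

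Part (a) also gives simultaneous confidence bands for $\beta$ on the grid. With $\delta\asymp n^{-1/2}$, its rate matches, up to logarithms, that of the ordinary bootstrap for a single uncensored sample quantile (Singh, 1981).

## 3. TWO EXAMPLES: THE COST OF LOCAL SMOOTHING

A *local KM bootstrap* keeps each $w_i$ and draws $T_i^*$ as in Step 3. It draws $C_i^*$ from the KM estimator of the censoring distribution computed with case weights $\kappa_{i1},\dots,\kappa_{in}\ge0$ that depend only on the covariates. Ties are handled in the usual way, $0/0=0$, and any remaining mass is placed at infinity. This covers every nonnegative kernel, bandwidth, and nearest-neighbour rule.

In both examples, $p=1$, $T_i\sim U(0,1)$, the endpoints $t_0$ and $t_M$ are fixed, and (C4) holds.

**Proposition 2.** *Let the $z_i$ be uniform on $[0,1]^4$ and let the $C_i$ have distribution $G$, with all variables independent. Suppose $G(t_0+c_0)=0$ and $G(t_M+c_0)<1-c_0$. Use a compactly supported kernel that is positive at zero, with bandwidth $h_n=o(n^{-1/4})$. Then the local KM bootstrap test based on $\mathcal T_1$ with $\tau_a=\tau_b=t_M$ has limiting size $\mathbb P(\chi_4^2>\varrho\,\chi^2_{4,1-\alpha})$, where*

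$$\varrho=1+\frac{\int_0^{t_M}\{\int_0^uv\,dG(v)\}(1-u)^{-2}\,du}{\int_0^{t_M}\{1-G(u)\}(1-u)^{-2}\,du}.$$

For instance, let $C_i=1/2$ with probability $3/4$ and $C_i=\infty$ otherwise, and take $t_M=0.9$. Then $\varrho=2$, and a nominal 5% test has limiting size about 0.08%. Smoothness of $G$ does not help, since $\varrho>1$ whenever $G$ has mass below $t_M$.

Every bandwidth allowed by Condition (C7) of Sun & He (2022) is $o(n^{-1/4})$, so that condition should be read as one for low-dimensional covariates. In this example, the local KM bootstrap essentially uses the atoms $(w_i,\hat C_i)$ of Equation (3) with equal weights. The rank scores supply the missing correction.

A wider bandwidth would repair this example. The next result holds for all weights.

**Theorem 3.** *Let $t_0=1/4$, $t_M=3/4$, and $q\ge3$. There are covariates with $z_{ij}^2\in[1/4,3/4]$ that have the following property. For every array of weights $(\kappa_{il})$ there is a coordinate $j$ such that, if the $C_i$ are independent of each other and of the $T_i$, with*

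$$\mathbb P(C_i=\infty)=z_{ij}^2,\qquad \mathbb P(C_i=1/2)=1-z_{ij}^2,$$

*then the local KM bootstrap has*

$$\mathbb E\,d_n\ge K^{-1}n^{-2/(q-2)}-K\gamma_n,$$

*whereas the dual bootstrap has $\mathbb E\,d_n\le K\gamma_n$. Here $K$ is an absolute constant, and the target law in $d_n$ is conditional on the $C_i$.*

With $\delta\asymp n^{-1/2}$, local smoothing is thus polynomially slower in the worst case for each fixed $q\ge11$. Its error stays bounded away from zero when $q\ge\log n$. This happens even though the censoring probability is a quadratic function of one covariate.

## 4. CONCLUDING REMARKS

One censored quantile regression fit determines a complete data-generating mechanism over the fitted range. The primal solution supplies the survival times, and the dual solution supplies the covariates and censoring times. The tests depend on censoring only through integrals against this joint distribution. Such integrals can be estimated at the root-$n$ rate even when the conditional censoring distribution cannot be estimated at all.

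The results have some limits. The dimension $p$ of the null model is fixed, and we retain the assumption of no censoring near the lowest grid level. The exponent in Theorem 2(b) has not been optimized. We have not studied fixed alternatives or numerical performance in small samples.

## APPENDIX: PROOFS

Induction along the grid goes back to Portnoy & Lin (2010). The use of a martingale and a linear integral equation follows Peng & Huang (2008). Their results assume censoring densities, which neither $\Pi_n$ nor $\hat\Pi$ has, so we prove the expansion we need.

Put $r=(L/n)^{1/2}$ and $\eta=\delta+r\delta^{-1/2}$. By (C4), $\eta\to0$ and

$$r\le\delta^{1/2}\eta,\qquad r^2\le r\delta^{1/2}\le\delta\eta\le2r,\qquad n^{1/2}(r\eta+\delta\eta+r^{3/2})\le K\gamma_nL^{-1/2}. \tag{A1}$$

To treat the data and the bootstrap together, Lemmas 1–4 allow $F_i^{-1}(u)=x_i^T\theta(u)$ on $J$. Here $\theta$ is Lipschitz, $x_i^T\theta'\ge c_0$, and

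$$|\theta'(u)-\beta'(v)|\le K_0(\eta+|u-v|)\quad\text{for almost all }u\in J\text{ and all }v\in[t_0,t_M]. \tag{A2}$$

The function $\beta$ retains the derivative bounds in (C1), while $\theta$ replaces $\beta$ in (C3) and in the centring of $Z$. Constants may depend on $K_0$. The original data correspond to $\theta=\beta$. All $O(\cdot)$ terms are entrywise and uniform.

Let $\mathcal B$ be a neighbourhood of $\theta([t_0,t_M])$ of small constant radius, so that $x_i^Tb\in x_i^T\theta(J)$ for all $b\in\mathcal B$ and all $i$. Define $\mathcal I(b)=\{i:C_i\le x_i^Tb\}$ and

$$\nu(b)=\frac1n\sum_iw_i\big[\mathbb I\{U_i\le F_i(x_i^Tb)\wedge V_i\}-F_i(x_i^Tb)\wedge V_i\big],\qquad \nu^c(b)=\frac1n\sum_{i\in\mathcal I(b)}w_i(V_i-\Delta_i).$$

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-K/n$ on which, for all $b,b'\in\mathcal B$, at most $p$ subjects have $T_i=x_i^Tb$, and*

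$$\|\nu(b)\|+\|\nu^c(b)\|\le Kr,\qquad \|\nu(b)-\nu(b')\|\le K(r|b-b'|^{1/2}+r^2),$$

$$\|\nu^c(b)-\nu^c(b')\|\le Kr\,[\#\{\mathcal I(b)\triangle\mathcal I(b')\}/n]^{1/2}.$$

*Proof.* The first claim holds almost surely, because $p+1$ independent continuous variables lie in a given proper subspace with probability zero.

Take a $1/n$-net of $\mathcal B$ with $O(n^p)$ points. Each summand in an entry of $n\{\nu(b)-\nu(b')\}$ is bounded and has variance $O(|b-b'|)$. Bernstein's inequality and a union bound give the claims for $\nu$ on the net. Moving $b$ to its nearest net point $b_0$ changes $\nu$ by at most

$$Kn^{-1}\big[1+\#\{i:|U_i-F_i(x_i^Tb_0)|\le K/n\}\big].$$

The same inequality shows that this is $O(r^2)$ for all $b_0$.

Finally, Sauer's lemma shows that there are $O(n^p)$ distinct sets $\mathcal I(b)$. Hoeffding's inequality and a union bound over pairs of them give the claims for $\nu^c$. ∎

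Let $\lambda_i(u)=\{(1-u)x_i^T\beta'(u)\}^{-1}$ on $[t_0,t_M]$, and $\lambda_i(u)=\lambda_i(t_0)$ on $[0,t_0]$. Define

$$\{A,B,\Sigma\}(u)=\frac1n\sum_i\mathbb I(V_i\ge u)\Big\{\lambda_i(u)w_ix_i^T,\ \lambda_i'(u)w_ix_i^T,\ \frac{w_iw_i^T}{(1-u)^2}\Big\}.$$

Subscripts 1 and 2 denote the first $p$ and the last $q$ rows. Let $\Phi$ solve $\Phi'=-A_1^{-1}B_1\Phi$ with $\Phi(0)=I$, and put

$$R(\tau,u)=\Phi(\tau)\Phi(u)^{-1}A_1(u)^{-1},$$

$$H(\tau,u)=(A_2A_1^{-1})(u)+\int_u^\tau(B_2-A_2A_1^{-1}B_1)(v)R(v,u)\,dv,$$

$$\Gamma(\tau,u)=\begin{pmatrix}R(\tau,u)&0\\-(1-\tau)H(\tau,u)&(1-\tau)I\end{pmatrix}.$$

The process $m_i$ in Equation (4) is the martingale $\mathbb I(U_i>u)/(1-u)$ stopped at $V_i$. On $[0,t_M]$ it has bounded variation, and its variance at $\tau$ is $\int_0^\tau\mathbb I(V_i\ge u)(1-u)^{-2}du$.

Let $\zeta_i$ stack the vectors $\int_0^{t_k}\Gamma(t_k,u)w_i\,dm_i(u)$ for $k=0,\dots,M$. The $\zeta_i$ are independent and centred. The covariance matrix $\Omega$ of $n^{-1/2}\sum_i\zeta_i$ has blocks

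$$\Omega_{kl}=\int_0^{t_k\wedge t_l}\Gamma(t_k,u)\Sigma(u)\Gamma(t_l,u)^T\,du. \tag{A3}$$

**Lemma 2.** *Let $\tau\in[t_0,t_M]$.*

*(a) We have $\|\zeta_i\|\le K$. If $y$ is right-continuous and of bounded variation with $y(0)=0$, then $\int_0^\tau R(\tau,u)\,dy(u)$ and $\int_0^\tau H(\tau,u)\,dy(u)$ are $O(\sup_{[t_0,\tau]}|y|)$.*

*(b) Let $D$ be Lipschitz with $D(0)=0$, and put $y^D(u)=n^{-1}\sum_iw_i\lambda_i(u\wedge V_i)x_i^TD(u\wedge V_i)$. Then*

$$D(\tau)=\int_0^\tau R(\tau,u)\,dy_1^D(u),\qquad y_2^D(\tau)=\int_0^\tau H(\tau,u)\,dy^D_1(u).$$

*(c) Suppose two arrays satisfy our conditions with the same $\beta$, and corresponding entries of $A$, $B$, and $\Sigma$ differ by at most $\epsilon$ in $L^1[0,t_M]$. Then their matrices $\Omega$ differ by $O(\epsilon)$.*

*Proof.* By (C3), $A_1\succeq I/K$. The entries of $A$ and $B$ are bounded, and those of $A$ have bounded variation. Also, $\Phi$ and $\Phi^{-1}$ are bounded and Lipschitz. Hence the entries of $R(\tau,\cdot)$ and $H(\tau,\cdot)$ are bounded and have bounded variation. They are constant on $[0,t_0]$, where $A$ is constant and $B=0$ almost everywhere. Integration by parts gives (a).

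For (b), note that $(y^D)'=AD'+BD$ almost everywhere. Solve the first $p$ rows by variation of constants, and substitute the solution into the last $q$ rows.

For (c), Gronwall's inequality shows that $\Phi$ and $\Phi^{-1}$ change by $O(\epsilon)$ uniformly. Each entry of $\Gamma(\tau,\cdot)$ therefore changes by $O(\epsilon)$ in $L^1$. Each row of $\Gamma$ has at most $p+1$ nonzero entries, so Equation (A3) gives the claim with a constant free of $q$. ∎

**Lemma 3.** *On $\mathcal E$, Equation (2) is solvable at every step. Every solution satisfies $|\tilde\beta-\theta|\le Kr$ and, almost everywhere, $|\tilde\beta'-\beta'|\le K\eta$ on $[t_0,t_M]$. Moreover,*

$$Z=n^{-1/2}\sum_i\zeta_i+O(\gamma_nL^{-1/2}).$$

*Proof. Step 1: an exact identity.* Call a continuous path $b:[t_0,t]\to\mathcal B$ *increasing* if, for every $i$, the function $x_i^Tb(\cdot)$ is strictly increasing and starts below $C_i$. For such a path, let $v_i$ be the level at which $x_i^Tb$ reaches $C_i$, with $v_i=\infty$ if it does not. Put

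$$\ell_i(u)=F_i\{x_i^Tb(u)\},\qquad e_i(u)=\frac{\ell_i(u)-u}{1-u},\qquad m_i(\tau;b)=\frac{\mathbb I\{U_i>\ell_i(\tau\wedge v_i)\}}{1-\tau\wedge v_i}.$$

Then $\ell_i(\tau\wedge v_i)=\ell_i(\tau)\wedge V_i$ and $m_i(\tau;\theta)=m_i(\tau)$. Checking the cases $\tau<v_i$ and $\tau\ge v_i$ gives

$$m_i(\tau;b)=\frac{\mathbb I\{U_i>\ell_i(\tau)\wedge V_i\}}{1-\tau}-(1-\Delta_i)\int_{t_0}^\tau\frac{\mathbb I\{C_i\le x_i^Tb(u)\}}{(1-u)^2}\,du.$$

Subtract the expectation with the path held fixed, multiply by $w_i$, and average. This yields

$$\frac1n\sum_iw_i\{m_i(\tau;b)-1\}=\xi(\tau;b)-\frac1n\sum_iw_ie_i(\tau\wedge v_i), \tag{A4}$$

where

$$\xi(\tau;b)=-\frac{\nu\{b(\tau)\}}{1-\tau}-\int_{t_0}^\tau\frac{\nu^c\{b(u)\}}{(1-u)^2}\,du.$$

Equation (A4) is an algebraic identity for all increasing paths, so it also holds for random ones. By Lemma 1 and (A1), $\xi=O(r)$. If $|b'|\le K$, the increments of $\xi$ over intervals of length at most $\delta$ are $O(\delta\eta)$.

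Write $W(\tau)=n^{-1}\sum_iw_i\{m_i(\tau)-1\}$. This equals $\xi(\tau;\theta)$ for $\tau\ge t_0$.

*Step 2: linearization.* Let $b$ be increasing with $|b'-\beta'|\le K\eta$. Put $D=b-\theta$, and suppose $\epsilon:=\sup|D|\le2\eta$. Extend $D$ linearly to $[0,t_0]$ with $D(0)=0$. Since $|\ell_i(u)-u|\le K\epsilon$ and $\ell_i(\tau\wedge v_i)=\ell_i(\tau)\wedge V_i$,

$$|\tau\wedge v_i-\tau\wedge V_i|\le K\epsilon. \tag{A5}$$

From $x_i^TD(u)=\int_u^{\ell_i(u)}x_i^T\theta'(v)\,dv$ and (A2), we obtain $e_i(u)=\lambda_i(u)x_i^TD(u)+O(\epsilon\eta)$. The function $\lambda_iD$ has Lipschitz constant $O(\eta)$. By (A5), the last average in (A4) is therefore $y^D(\tau)+O(\epsilon\eta)$.

Next,

$$\int_{t_0}^\tau\#[\mathcal I\{b(u)\}\triangle\mathcal I\{\theta(u)\}]\,du=\sum_i|\tau\wedge v_i-\tau\wedge V_i|\le Kn\epsilon.$$

Lemma 1 and the Cauchy–Schwarz inequality give $\xi(\tau;b)-W(\tau)=O(r\epsilon^{1/2}+r^2)$. Thus

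$$\frac1n\sum_iw_i\{m_i(\tau;b)-1\}=W(\tau)-y^D(\tau)+O(\epsilon\eta+r\epsilon^{1/2}+r^2). \tag{A6}$$

*Step 3: one step of the recursion.* We use the following fact. If a finite convex function has, at each point of a sphere, a subgradient pointing strictly outwards, then it has minimizers and all of them lie in the enclosed ball.

At $t_0$, Equation (2) describes an ordinary regression quantile. For $b=\theta(t_0)+h$ with $h$ small, every $C_i$ exceeds $x_i^Tb$. The averaged check loss then has a subgradient $g$ with $h^Tg\ge|h|^2/K-Kr|h|$. Hence $|\hat\beta(t_0)-\theta(t_0)|\le Kr$.

Now put $s=t_{k-1}$ and $t=t_k$. Assume that $\tilde\beta$ is increasing on $[t_0,s]$, that $|\tilde\beta-\theta|\le\eta$ there, and that

$$\hat a_i(s)=(1-s)m_i(s;\tilde\beta)\quad\text{unless }\Delta_i=1\text{ and }T_i=x_i^T\hat\beta(s). \tag{A7}$$

All three statements hold for $s=t_0$. There are at most $p$ exceptions in (A7), so Equation (2) gives $n^{-1}\sum_ix_i\{m_i(s;\tilde\beta)-1\}=O(1/n)$.

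Regard $1-\hat a_i(t)$ as a function $\psi_i(y)$ of $y=x_i^T\hat\beta(t)$. For an uncensored subject, or a censored subject already crossed, it is an upward step at $Y_i$ with the jump filled in. For any other subject, it is zero when $y\le C_i$. When $y>C_i$, it equals $(t-\hat\tau_i)/(1-\hat\tau_i)$, where

$$\hat\tau_i=s+\delta\,\frac{C_i-x_i^T\hat\beta(s)}{y-x_i^T\hat\beta(s)}.$$

This last function is continuous and nondecreasing in $y$. Each $\psi_i$ is therefore the subdifferential of a finite convex function $\Psi_i$. Equation (2) says that $\hat\beta(t)$ minimizes $n^{-1}\sum_i\{\Psi_i(x_i^Tb)-t\,x_i^Tb\}$.

Extend $\tilde\beta$ to a path $b$ on $[t_0,t]$, giving it slope $\beta'(s)+h$ on $[s,t]$. For $|h|$ below a small constant, $b$ is increasing, and

$$g=(1-t)\,n^{-1}\sum_ix_i\{1-m_i(t;b)\}$$

is a subgradient of the objective at $b(t)$. Subtracting (A4) at $s$ from (A4) at $t$ gives

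$$\frac g{1-t}=\frac1n\sum_ix_i\int_s^t\mathbb I(u<v_i)\,e_i'(u)\,du+O(\delta\eta).$$

On $[s,t]$, we have $\ell_i(u)-u=O(\eta)$ and $\ell_i'(u)=x_i^T\{\beta'(s)+h\}/x_i^T\theta'\{\ell_i(u)\}$ almost everywhere. By (A2),

$$e_i'(u)=\frac{x_i^Th}{(1-u)\,x_i^T\theta'\{\ell_i(u)\}}+O(\eta).$$

The leading term contributes nonnegatively to $h^Tg$ for every subject. The subjects counted in the second part of (C3) have $v_i>t$. Hence

$$h^Tg\ge\delta\,(|h|^2/K-K\eta|h|),$$

with $K$ independent of $h$ and $k$. This is positive when $|h|=2K^2\eta$. So solutions at $t$ exist, and each has $|\tilde\beta'-\beta'|\le K_1\eta$ on $(s,t)$, with $K_1$ independent of $k$. The extended path is increasing, and the description of $\psi_i$ gives (A7) at $t$.

*Step 4: closing the induction.* The slope bound now holds on every segment up to $t$. With $D=\tilde\beta-\theta$, it gives $\epsilon=\sup_{[t_0,t]}|D|\le\eta+K\delta\eta\le2\eta$, so (A6) applies.

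At grid points, the first $p$ entries on the left of (A6) are $O(1/n)$. Between grid points, both $W$ and $y^D$ change by $O(\delta\eta)$. Therefore

$$\sup_{[t_0,t]}|y_1^D-W_1|\le K(\epsilon\eta+r\epsilon^{1/2}+\delta\eta). \tag{A8}$$

Lemma 2(a) and (b), together with (A1), yield $\epsilon\le K(r+\epsilon\eta)$. Thus $\epsilon\le K_2r\le\eta$, with $K_2$ independent of $k$. This completes the induction.

Finally, insert $\epsilon\le K_2r$ into (A6) and (A8). By Lemma 2 and Equation (5), at each grid point,

$$D(\tau)\approx\int_0^\tau R(\tau,u)\,dW_1(u),\qquad \frac{S(\tau)}{n^{1/2}(1-\tau)}\approx W_2(\tau)-\int_0^\tau H(\tau,u)\,dW_1(u),$$

with errors $O(r\eta+r^{3/2}+\delta\eta)$. The last bound in (A1) finishes the proof. ∎

**Lemma 4.** *Let $\Omega'$ be a covariance matrix with diagonal entries at least $1/K$ and $\|\Omega'-\Omega\|\le Kr$. Then the law of $Z$ is within $K\gamma_n$ of $N(0,\Omega')$ over rectangles.*

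*Proof.* We use three published bounds for rectangles in $\mathbb R^d$. Each requires the coordinate variances to be bounded below.

1. A normalized sum of $n$ independent centred vectors with bounded entries is within $K\{\log^5(dn)/n\}^{1/4}$ of the Gaussian law with the same covariance (Chernozhukov et al., 2022, Theorem 2.1).
2. The laws $N(0,\Omega)$ and $N(0,\Omega')$ are within $K\|\Omega-\Omega'\|^{1/2}\log d$ of each other, by the Gaussian comparison inequality of the same article.
3. Moving every face of a rectangle by at most $\epsilon$ changes its Gaussian measure by at most $K\epsilon(\log d)^{1/2}$ (Nazarov's inequality; Chernozhukov, Chetverikov & Kato, 2017, Lemma A.1).

Here $\log d\le KL$. By Lemma 3, the total error is $O(L^{5/4}n^{-1/4}+r^{1/2}L+\gamma_n+n^{-1})=O(\gamma_n)$. ∎

*Proof of Proposition 1.* The first claims follow from Equation (2) at $t_M$, because $\hat a_i\ge0$ and $x_i$ contains an intercept.

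If $\hat C_i\le x_i^T\hat\beta(t_k)$, monotonicity gives

$$n\hat\pi_i=\frac1{1-\hat\tau_i}=\frac{\hat a_i(t_k)}{1-t_k}.$$

By Equation (2), $\sum_ix_in\hat\pi_i=\sum_ix_i\hat a_i(t_k)/(1-t_k)$. Removing these subjects from both sides gives the identity. ∎

*Proof of Theorem 1.* The fit does not involve $z_i$, so we may apply Lemma 3 with $z_{ij}=\phi_j(w_i,C_i)$. Work on $\mathcal E$.

If $\hat\pi_i>0$ and $\Delta_i=1$, then $C_i\ge T_i\ge x_i^T\hat\beta(t_M)\ge x_i^T\beta(t_M-c_0)$. Hence $\phi_j(w_i,\hat C_i)=\phi_j(w_i,C_i)$ whenever $\hat\pi_i>0$. Equation (5) now gives the exact relation

$$n^{1/2}(\hat\Pi\phi_j-\Pi_n\phi_j)=S_j(t_M)/(1-t_M).$$

Lemma 3 and Equation (A3) give the expansion and the variance (6), with $h_j(u)^T$ the $j$th row of $H(t_M,u)$. Hoeffding's inequality and a union bound give the maximal bound.

In a location-shift model, $\lambda_i$ does not depend on $i$. Then $B$ is a scalar multiple of $A$, so $H=A_2A_1^{-1}$. This is the least squares coefficient among subjects with $V_i\ge u$. ∎

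*Proof of Theorem 2.* Work on $\mathcal E$ for the original data, and let $v_i$ be the crossing levels of $\tilde\beta$.

*The weights.* For a censored subject, (A5) and (A7) give $n\hat\pi_i=m_i(t_M)+O(r)$. For an uncensored subject, the two quantities are bounded, and they are equal unless $|U_i-t_M|\le Kr$. By Hoeffding's inequality, only $O(nr)$ subjects satisfy this, except with probability $K/n$. Hence

$$\sum_i|\hat\pi_i-m_i(t_M)/n|\le Kr. \tag{A9}$$

Let $i_1,\dots,i_n$ be the resampled indices. We claim that, for bounded nonrandom functions $g_i(u)$,

$$\int_0^{t_M}\Big|\frac1n\sum_lg_{i_l}(u)-\frac1n\sum_ig_i(u)\Big|\,du\le Kr. \tag{A10}$$

Pass from the first average to $\sum_i\hat\pi_ig_i$, then to $n^{-1}\sum_im_i(t_M)g_i$, and then to the second average. The middle difference is bounded by (A9). The other two are averages of independent, centred, bounded functions, under $\mathbb P^*$ and $\mathbb P$ respectively. Their $L^1$ norms have mean $O(n^{-1/2})$. By the bounded differences inequality, each exceeds $Kr$ with probability at most $(nq)^{-3}$.

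Thus, for data outside an event of probability $K/n$, (A10) holds for any $O(q^2)$ prescribed families with $\mathbb P^*$-probability at least $1-K/n$.

*The bootstrap array.* Condition also on the resampled indices. The bootstrap sample is then an array with $\theta=\tilde\beta$, and Lemma 3 gives (A2) and $x_i^T\tilde\beta'\ge c_0/2$. For a small constant $c_1$ and $t\in\{t_0,t_M\}$, we have $x_i^T\tilde\beta(t+c_1)\le x_i^T\beta(t+c_0)$. Also, $\hat C_i\ge C_i$. Applying (A10) to the entries of $x_ix_i^T\mathbb I\{C_i\ge x_i^T\beta(t_M+c_0)\}$ shows that (C3) holds with a smaller constant. Lemmas 1–4 therefore apply to the bootstrap array. Call its covariance matrix $\Omega^*$.

If subject $i$ is resampled, its bootstrap censoring level $V^*$ satisfies

$$V^*\wedge t_M=v_i\wedge t_M=V_i\wedge t_M+O(r).$$

So $\mathbb I(V^*\ge u)$ and $\mathbb I(V_i\ge u)$ differ by $O(r)$ in $L^1[0,t_M]$. Apply (A10) to the summands of $A$, $B$, and $\Sigma$, and then use Lemma 2(c). This gives $\|\Omega^*-\Omega\|\le Kr$.

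*Part (a).* On $[0,t_0]$, the kernel $\Gamma(t_k,\cdot)$ is constant and $\Sigma\succeq n^{-1}\sum_iw_iw_i^T$. This interval alone contributes at least $t_0(1-t_M)^2(Q_n)_{jj}$ to the diagonal entry of $\Omega$ for $S_j(t_k)$. It contributes at least $1/K$ for each coefficient, because $R$ has a bounded inverse. Apply Lemma 4 to both arrays with $\Omega'=\Omega$, and average over the resampled indices.

*Part (b).* Write $\mathcal T_j=|\Lambda Z|^2$, where the absolute entries of $\Lambda^T\Lambda$ sum to at most $K$. By Lemma 3 and Hoeffding's inequality, $\|Z\|$ and $\|Z^*\|$ are $O(L^{1/2})$, except with probability $K/n$. By (A10), $Q_n^*=Q_n+O(r)$. Replacing $Q_n^*$ by $Q_n$, and $Z$ and $Z^*$ by their linear terms, therefore changes the statistics by $O(\gamma_n)$.

Let $g$ be a smooth approximation to the indicator of a half-line, with transition width $\epsilon=\gamma_n^{1/2}$, and put $f(y)=g(|\Lambda y|^2)$. The third derivative of $f$ in direction $\zeta$ is at most $K\epsilon^{-3}(1+|\Lambda y|^3)|\Lambda\zeta|^3$ in absolute value. Lindeberg's replacement of the summands by Gaussian ones thus costs $O(n^{-1/2}\epsilon^{-3})$. Also, $\sum_{a,b}|\partial_a\partial_bf|\le K\epsilon^{-2}(1+|\Lambda y|^2)$. Gaussian interpolation between $\Omega^*$ and $\Omega$ thus costs $O(r\epsilon^{-2})$.

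Under $N(0,\Omega)$, the variable $|\Lambda Z|^2$ is a weighted sum of independent $\chi_1^2$ variables. The argument on $[0,t_0]$ shows that the first coordinate of $\operatorname{ave}S$ has variance at least $1/K$. Its square is at most $K\mathcal T_1\le K\mathcal T_2$, so the largest weight is at least $1/K$. Conditioning on the other terms shows that any interval of length $O(\epsilon)$ has probability $O(\epsilon^{1/2})$.

Since $n^{-1/2}\le r\le\gamma_n^2$, the three errors sum to $O(\gamma_n^{1/4})$. ∎

For Section 3, we specialize Equation (A3) to $p=1$ and $\beta(u)=u$. Let $\rho(u)$ be the fraction of subjects with $V_i\ge u$, and let $\bar z(u)$ be their mean covariate. Then $R(\tau,u)=(1-\tau)/\rho(u)$ and $H(\tau,u)=\bar z(u)$. The coefficient and score blocks of $\Omega$ at level $\tau$ are

$$(1-\tau)^2\int_0^\tau\frac{du}{\rho(u)(1-u)^2}\qquad\text{and}\qquad(1-\tau)^2\int_0^\tau\frac1n\sum_{V_i\ge u}\{z_i-\bar z(u)\}^{\otimes2}\frac{du}{(1-u)^2}. \tag{A11}$$

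*Proof of Proposition 2.* Since $nh_n^4\to0$, all but $o_p(n)$ kernel windows contain only their own subject. For these subjects, $C_i^*=\hat C_i$. For almost all $u$,

$$\mathbb P(\hat C_i\ge u)=1-G(u)+\int_0^uv\,dG(v).$$

Every finite $C_i^*$ is an observed censoring time. Both arrays therefore satisfy the conditions of Lemma 3 with probability tending to one.

By the law of large numbers, the matrix average in (A11) tends to $\{1-G(u)\}I/12$ for the data and to $\mathbb P(\hat C_i\ge u)I/12$ for the bootstrap. Also, $Q_n\to I/12$. By Lemma 3 and the central limit theorem, $\mathcal T_1$ tends in law to $a\chi_4^2$ for some $a>0$. The bootstrap law tends in probability to that of $a\varrho\chi_4^2$. ∎

*Proof of Theorem 3. The covariates.* Put $\epsilon=n^{-1/(q-2)}/1458$. A ball of radius $\epsilon q^{1/2}$ in $\mathbb R^q$ has volume at most $\{(2\pi e)^{1/2}\epsilon\}^q$. Hence $[1/4,3/4]^q$ contains at least $(9\epsilon)^{-q}$ points at mutual distances at least $\epsilon q^{1/2}$.

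Sort these points by squared norm into at most $2\epsilon^{-2}$ intervals of length $q\epsilon^2/2$. One interval contains at least $\epsilon^2(9\epsilon)^{-q}/2\ge n$ of them, from which we take $g_1,\dots,g_n$. For $l\ne i$,

$$|g_i|^2-g_i^Tg_l=\tfrac12(|g_i-g_l|^2+|g_i|^2-|g_l|^2)\ge q\epsilon^2/4. \tag{A12}$$

Set $z_{ij}=\pm(1-g_{ij})^{1/2}$. Choose the signs so that $n^{-1}\sum_iz_{ij}$ and $n^{-1}\sum_iz_{ij}^3$ are $O(r)$ for all $j$. Random signs achieve this with positive probability. For each $j$, the conditions of Theorem 2(a) then hold with $c_0=1/5$, except with probability $K/n$. This proves the claim for the dual bootstrap.

*A quantity that the bootstrap must match.* Fix $j$ and define

$$(\rho,\mu,\Theta)=n^{-1}\sum_i(1,z_{ij},g_{ij})\,\mathbb I(C_i=\infty).$$

By (A11), the diagonal entries of $\Omega$ for the coefficient and for $S_j$ at $t_M$ are

$$\frac{1+2/\rho}{16}\qquad\text{and}\qquad\frac{(Q_n)_{jj}+2(\rho-\Theta-\mu^2/\rho)}{16}. \tag{A13}$$

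Thus $\Theta+\mu^2/\rho$ is a Lipschitz function of these two variances. Except with probability $K/n$, we have $\mu=O(r)$ and $\Theta=\Theta_0+O(r)$, where $\Theta_0=n^{-1}\sum_ig_{ij}(1-g_{ij})\ge3/16$.

The local KM bootstrap sets $C_i^*=1/2$ with probability $\sum_l\kappa'_{il}\mathbb I(C_l=1/2)$, and $C_i^*=\infty$ otherwise. Here $\kappa'_{il}$ is $\kappa_{il}\mathbb I(T_l>1/2)$ normalized to sum to one over $l$, with zero rows left as zero. Let $(\bar\rho,\bar\mu,\bar\Theta)$ be the $\mathbb P^*$-mean of the bootstrap version of $(\rho,\mu,\Theta)$. We claim that, except with probability $K/n$,

$$\bar\Theta-\Theta_0\le K(d_n+\gamma_n). \tag{A14}$$

This is trivial if $\bar\Theta\le\Theta_0$. Otherwise $\bar\rho\ge4\bar\Theta/3\ge1/4$. By Hoeffding's inequality, the bootstrap triple is within $O(r)$ of its mean, except with $\mathbb P^*$-probability $K/n$. The bootstrap array then satisfies our conditions, with censoring levels $1/2+O(r)$ or 1.

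By Lemma 4, the two coordinates are within $K\gamma_n$ of centred normal laws. Their variances are given by (A13), evaluated at $(\rho,\mu,\Theta)$ for the data and at $(\bar\rho,\bar\mu,\bar\Theta)$ for the bootstrap. For variances in a compact subset of $(0,\infty)$, the Kolmogorov distance between two centred normal laws is at least a constant times the difference of their variances. Hence

$$|\bar\Theta+\bar\mu^2/\bar\rho-\Theta_0|\le K(d_n+\gamma_n),$$

which implies (A14).

*Averaging over $j$.* The array $\kappa'$ is independent of the $C_i$ and does not depend on $j$. The average over $j$ of $\mathbb E\bar\Theta-\Theta_0$ is therefore

$$\frac1{nq}\sum_i\mathbb E\Big(|g_i|^2-\sum_l\kappa'_{il}\,g_i^Tg_l\Big).$$

By (A12), the expression in parentheses is always nonnegative. If $T_i\le1/2$, then $\kappa_{ii}'=0$ and the expression is at least $q\epsilon^2/4$. This includes the case of a zero row, since $|g_i|^2\ge q/16$.

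The average is thus at least $\epsilon^2/8$. Choose a coordinate $j$ for which $\mathbb E\bar\Theta-\Theta_0\ge\epsilon^2/8$, and take expectations in (A14). ∎
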